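# A short proof of local superlinear convergence of a semi-smooth Newton method for regularized boundary control of the Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of de los Reyes and Kunisch on Dirichlet boundary control of the stationary two-dimensional Navier-Stokes equations with a penalized control constraint. It states that the semi-smooth Newton method converges locally superlinearly if the state and the adjoint state satisfy two smallness conditions. The proof rests on one application of the Lax-Milgram lemma and one pointwise inequality. As in the original proof, the constant in the second condition must bound the convection form on fields with nonzero boundary values. An example on a disc shows that the constant for fields vanishing on the boundary does not suffice.

*Key words:* Dirichlet boundary control, Navier-Stokes equations, semi-smooth Newton methods

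## 1 Introduction

A viscous incompressible flow can be steered by prescribing its velocity on a part of the boundary. The optimality systems of such problems couple the Navier-Stokes equations to an adjoint equation through a normal derivative (cf. [7]). Pointwise constraints add a nonsmooth relation, which can be treated by semi-smooth Newton methods (cf. [8,12,13]).

For controls in $\mathbf H_{00}^{1/2}$ with an upper bound, de los Reyes and Kunisch [3] penalized the constraint and proved local superlinear convergence for each fixed penalty parameter, under smallness conditions on the state and the adjoint state. Their proof estimates the adjoint error and the control error separately and links them through Green's formula. It draws on regularity results and on the Newton differentiability of the max function, and solvability of the Newton step is discussed by means of an auxiliary quadratic problem. State constrained flow problems were later treated in [4,5], and a general framework for penalized problems is given in [9]. The standard route to such results combines an abstract convergence theorem, Newton differentiability of a superposition operator [8,12,13], and a uniform bound for the inverses of the Newton operators. For saddle point systems this bound is supplied by Brezzi's theory [2].

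Here we prove the convergence theorem [3, Theorem 21] without these tools. We regard the control as a trace of the state, so that only two unknowns remain. Subtracting the state equation from a small multiple of the adjoint equation then makes the Newton system coercive. The Lax-Milgram lemma gives existence, uniqueness and the error bound at once.

Each of these devices has a precedent. The control is eliminated in this way for the Laplace equation by Karkulik [10] and by Langer, Löscher, Steinbach and Yang [11], who verify the inf-sup condition by testing with the multiplier. Restoring coercivity by a change of test functions is the $T$-coercivity method, developed for mixed problems by Barré and Ciarlet [1]. Our estimate for the max function is an explicit form of the level set arguments in [8,13]. The contribution of this note is to combine them into a direct proof.

One hypothesis needs a comment. In [3] the constant $\mathcal N$ is introduced as the norm of the convection form on fields that vanish on the boundary. The proofs of Theorems 17, 18 and 21 there apply it to fields that do not. We work with the smallest constant for which the inequality used in the proof of [3, Theorem 21] is valid, and we show that the theorem is false with the constant as first introduced.

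Sections 2 and 3 fix the notation and put the optimality system in variational form. Section 4 contains the algorithm, the theorem and its proof. Section 5, on which the proof does not depend, gives the example concerning $\mathcal N$.

## 2 State equations

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $\vec n$. Let $\Gamma_1\subset\Gamma$ be nonempty and relatively open. Bold letters denote spaces of vector fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the index $\Gamma_1$ for those of $L^2(\Gamma_1)$. We use the spaces

$$\mathbf H=\{y\in\mathbf H^1(\Omega):\operatorname{div}y=0\},\qquad \mathbf V=\mathbf H\cap\mathbf H_0^1(\Omega),$$

with $(y,w)_{\mathbf H}=(y,w)+(\nabla y,\nabla w)$ and $\|v\|_{\mathbf V}=\|\nabla v\|$.

For $\nu>0$ put $a(y,v)=\nu(\nabla y,\nabla v)$ and $c(y,w,v)=((y\cdot\nabla)w,v)$. Given $f\in\mathbf L^2(\Omega)$, the stationary Navier-Stokes equations for $y\in\mathbf H$ read

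$$a(y,v)+c(y,y,v)=(f,v)\quad\text{for all }v\in\mathbf V. \tag{1}$$

Since $|c(y,w,v)|\le\|y\|_{\mathbf L^4}\|\nabla w\|\,\|v\|_{\mathbf L^4}$, the form $c$ is bounded on $\mathbf H^1(\Omega)^3$. Set

$$d(y,w,v)=c(y,w,v)+c(w,y,v),\qquad D(y,v)=(\nabla y)^Tv-(y\cdot\nabla)v .$$

For $y\in\mathbf H$, $v\in\mathbf V$ and $w\in\mathbf H^1(\Omega)$ we have $D(y,v)\in\mathbf L^{4/3}(\Omega)$, and integration by parts gives $c(y,v,w)=-c(y,w,v)$. Hence

$$(D(y,v),w)=d(y,w,v),\qquad d(y,v,v)=c(v,y,v). \tag{2}$$

Pressures are recovered from the classical fact that $\operatorname{div}$ maps $\mathbf H_0^1(\Omega)$ onto the space $L_0^2(\Omega)$ of square integrable functions with mean zero [6, Chapter I, Corollary 2.4].

## 3 Optimal control problem

### 3.1 Control space

Let

$$\mathbf X=\{w\in\mathbf H^1(\Omega):w=0\text{ on }\Gamma\setminus\Gamma_1\},\qquad\mathbf W=\mathbf X\cap\mathbf H ,$$

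and note that $\mathbf V\subset\mathbf W$. The traces on $\Gamma_1$ of the elements of $\mathbf X$ form the space $\mathbf H_{00}^{1/2}(\Gamma_1)$. It is normed by $\|\mathcal Bu\|_{\mathbf H^{1/2}(\Gamma)}$, where $\mathcal B$ is extension by zero. The control space $\mathcal U$ consists of its elements with $\int_{\Gamma_1}u\cdot\vec n\,d\Gamma=0$. By the divergence, trace and Sobolev embedding theorems, every $w\in\mathbf W$ has its trace in $\mathcal U$, and

$$\|w\|_{\mathcal U}+\|w\|_{\Gamma_1}+\|w\|_{\mathbf L^4(\Gamma_1)}\le C\|w\|_{\mathbf H}. \tag{3}$$

Fix $g\in\mathbf H^{1/2}(\Gamma)$ with zero flux. We call $(y,u)\in\mathbf H\times\mathcal U$ *compatible* if $y|_\Gamma=g+\mathcal Bu$. If $(y,u)$ is compatible, then the compatible pairs are exactly the pairs $(y+w,u+w|_{\Gamma_1})$ with $w\in\mathbf W$.

### 3.2 Problem statement

Let $z_d\in\mathbf H^1(\Omega)$, $b\in\mathbf H_{00}^{1/2}(\Gamma_1)$ and $\alpha,\gamma>0$. The regularized problem of [3], in which the constraint $u\le b$ is penalized, is

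$$\begin{cases}\min\ J_\gamma(y,u)=\frac12\|y-z_d\|_{\mathbf H}^2+\frac\alpha2\|u\|_{\Gamma_1}^2+\frac\gamma2\|\max(0,u-b)\|_{\Gamma_1}^2\\[2pt] \text{over all compatible pairs }(y,u)\text{ satisfying (1).}\end{cases} \tag{$\mathcal P_\gamma$}$$

Maxima, inequalities and indicator functions act componentwise. The smallness conditions involve

$$\mathcal M(y)=\sup_{0\ne v\in\mathbf V}\frac{|c(v,y,v)|}{\|v\|_{\mathbf V}^2},\qquad \mathcal N=\sup_{0\ne w\in\mathbf W,\ 0\ne v\in\mathbf V}\frac{|c(w,w,v)|}{\|w\|_{\mathbf H}^2\|v\|_{\mathbf V}}. \tag{4}$$

The inequality $|c(w,w,v)|\le\mathcal N\|w\|_{\mathbf H}^2\|v\|_{\mathbf V}$ is the one applied in the proof of [3, Theorem 21], with the state error as $w$ and the adjoint iterate as $v$.

### 3.3 Optimality system

In both the optimality system and the algorithm of [3], the adjoint equation and the control equation have the form

$$\begin{cases}-\nu\Delta\lambda+q+\nabla\phi=(I-\Delta)(z_d-y)&\text{in }\Omega,\\[2pt] h=\mathcal B^*\big(\frac{\partial}{\partial n}(z_d-y-\nu\lambda)+\phi\vec n\big)+\sigma\vec n&\text{on }\Gamma_1,\end{cases} \tag{5}$$

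for some $\phi\in L_0^2(\Omega)$ and $\sigma\in\mathbb R$. They are understood variationally. The first holds in the sense of distributions. In the second, the argument of $\mathcal B^*$ is the normal trace of $T=\nabla(z_d-y-\nu\lambda)+\phi I$, defined by $\langle T\vec n,w\rangle=(T,\nabla w)+(\operatorname{div}T,w)$.

**Lemma 1** *Let $y\in\mathbf H$, $\lambda\in\mathbf V$, $q\in\mathbf L^{4/3}(\Omega)$ and $h\in\mathbf L^2(\Gamma_1)$. Then (5) holds for some $(\phi,\sigma)$ if and only if*

$$\ell(w):=(y-z_d,w)_{\mathbf H}+a(w,\lambda)+(q,w)+(h,w)_{\Gamma_1}=0\quad\text{for all }w\in\mathbf W. \tag{6}$$

**Proof.** The first equation in (5) says that $\operatorname{div}T=z_d-y-q$. The two equations together are therefore equivalent to

$$(h,w)_{\Gamma_1}=(T,\nabla w)+(z_d-y-q,w)+(\sigma,\operatorname{div}w)\quad\text{for all }w\in\mathbf X,$$

the first being recovered from compactly supported $w$. This identity reads $\ell(w)=(\phi+\sigma,\operatorname{div}w)$. The operator $\operatorname{div}:\mathbf X\to L^2(\Omega)$ has kernel $\mathbf W$, and its range is closed because it contains the closed hyperplane $L_0^2(\Omega)$. Thus $\ell$ has such a representation exactly when it vanishes on $\mathbf W$. □

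The *optimality system* [3, (24)] asks for a compatible pair $(y_\gamma,u_\gamma)$ satisfying (1) and for $\lambda_\gamma\in\mathbf V$ such that $(y_\gamma,\lambda_\gamma)$ satisfies (5) with

$$q=D(y_\gamma,\lambda_\gamma),\qquad h=\alpha u_\gamma+\mu_\gamma,\qquad\mu_\gamma=\gamma\max(0,u_\gamma-b). \tag{7}$$

Every solution of $(\mathcal P_\gamma)$ with $\nu>\mathcal M(y_\gamma)$ satisfies this system. Indeed, $a(\cdot,\cdot)+d(y_\gamma,\cdot,\cdot)$ is then coercive on $\mathbf V$ by (2). So the derivative of (1) maps $\mathbf W$ onto $\mathbf V'$, and (6) with (7) is the Lagrange multiplier rule.

## 4 Semi-smooth Newton method for the regularized problem

The method of [3] is the following.

**Algorithm**

1. Choose a compatible pair $(y_0,u_0)$ and $\lambda_0\in\mathbf V$.
2. For $n=0,1,\dots$, let $\chi_n$ be the indicator function of the active set $\{u_n>b\}$. Find a compatible pair $(y_{n+1},u_{n+1})$ and $\lambda_{n+1}\in\mathbf V$ such that
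$$a(y_{n+1},v)+d(y_n,y_{n+1},v)=(f,v)+c(y_n,y_n,v)\quad\text{for all }v\in\mathbf V, \tag{8}$$
and such that $(y_{n+1},\lambda_{n+1})$ satisfies (5) with
$$\begin{gathered}q=D(y_n,\lambda_{n+1})+D(y_{n+1}-y_n,\lambda_n),\\ h=\alpha u_{n+1}+\mu_{n+1},\qquad\mu_{n+1}=\gamma\chi_n(u_{n+1}-b).\end{gathered} \tag{9}$$

**Theorem 2** *Let $(y_\gamma,u_\gamma,\lambda_\gamma,\mu_\gamma)$ solve the optimality system, and assume, with the constants (4), that*

$$\nu>\mathcal M(y_\gamma),\qquad 1-2\mathcal N\|\lambda_\gamma\|_{\mathbf V}>0 .$$

*If $\|y_0-y_\gamma\|_{\mathbf H}+\|\lambda_0-\lambda_\gamma\|_{\mathbf V}$ is sufficiently small, then the iterates $(y_n,u_n,\lambda_n,\mu_n)$, $n\ge1$, exist, are unique, and converge q-superlinearly to $(y_\gamma,u_\gamma,\lambda_\gamma,\mu_\gamma)$ in $\mathbf H\times\mathcal U\times\mathbf V\times\mathbf L^2(\Gamma_1)$.*

**Proof.** Put

$$e_n=y_n-y_\gamma\in\mathbf W,\qquad\eta_n=\lambda_n-\lambda_\gamma\in\mathbf V,\qquad\rho_n=\|e_n\|_{\mathbf H}+\|\eta_n\|_{\mathbf V},\qquad s=u_\gamma-b .$$

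The control error $u_n-u_\gamma$ is the trace of $e_n$. All constants below are independent of the iterates.

*Step 1: the error equations.* By bilinearity of $D$, the functions $q$ in (9) and (7) differ by $D(y_n,\eta_{n+1})+D(e_{n+1},\lambda_n)-D(e_n,\eta_n)$. Moreover,

$$\mu_{n+1}-\mu_\gamma=\gamma\chi_ne_{n+1}+r_n,\qquad r_n:=\gamma\big(\chi_ns-\max(0,s)\big). \tag{10}$$

Subtract the optimality system from the Newton system, using Lemma 1 and (2). The Newton step becomes equivalent to finding $(e,\eta)=(e_{n+1},\eta_{n+1})\in\mathbf W\times\mathbf V$ with

$$\begin{aligned}A(e,w)+B(w,\eta)&=d(e_n,w,\eta_n)-(r_n,w)_{\Gamma_1}=:F(w)&&\text{for all }w\in\mathbf W,\\ B(e,v)&=c(e_n,e_n,v)=:G(v)&&\text{for all }v\in\mathbf V,\end{aligned} \tag{11}$$

where

$$\begin{aligned}A(e,w)&=(e,w)_{\mathbf H}+((\alpha+\gamma\chi_n)e,w)_{\Gamma_1}+d(e,w,\lambda_n),\\ B(w,v)&=a(w,v)+d(y_n,w,v).\end{aligned}$$

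*Step 2: coercivity.* For $w\in\mathbf W$ and $v\in\mathbf V$, (2) and (4) give

$$A(w,w)\ge(1-2\mathcal N\|\lambda_n\|_{\mathbf V})\|w\|_{\mathbf H}^2,\qquad B(v,v)\ge(\nu-\mathcal M(y_\gamma)-C\rho_n)\|v\|_{\mathbf V}^2 .$$

By the two hypotheses, and since $0\le\chi_n\le1$, there are $\delta_0,\kappa,K>0$ such that $\rho_n\le\delta_0$ implies

$$A(w,w)\ge\kappa\|w\|_{\mathbf H}^2,\qquad B(v,v)\ge\kappa\|v\|_{\mathbf V}^2,\qquad|A(w,v)|\le K\|w\|_{\mathbf H}\|v\|_{\mathbf V}.$$

Assume $\rho_n\le\delta_0$ and let $t=\kappa^2/K^2$. Test the first equation in (11) with $w+tv\in\mathbf W$ and subtract the second:

$$A(e,w+tv)+B(w+tv,\eta)-B(e,v)=F(w+tv)-G(v)\quad\text{for all }(w,v)\in\mathbf W\times\mathbf V. \tag{12}$$

The choices $v=0$ and $w=-tv$ give back (11). For $(w,v)=(e,\eta)$ the terms $B(e,\eta)$ cancel, and by Young's inequality the left side of (12) is

$$A(e,e)+tA(e,\eta)+tB(\eta,\eta)\ge\frac\kappa2\big(\|e\|_{\mathbf H}^2+t\|\eta\|_{\mathbf V}^2\big).$$

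By the Lax-Milgram lemma the next iterate exists and is unique, and

$$\rho_{n+1}\le C(\|F\|_{\mathbf W'}+\|G\|_{\mathbf V'})\le C(\rho_n^2+\|r_n\|_{\Gamma_1}).$$

By (3) and (10), the full error satisfies the same bound:

$$E_{n+1}:=\rho_{n+1}+\|u_{n+1}-u_\gamma\|_{\mathcal U}+\|\mu_{n+1}-\mu_\gamma\|_{\Gamma_1}\le C(\rho_n^2+\|r_n\|_{\Gamma_1}). \tag{13}$$

*Step 3: the remainder.* For $0<\varepsilon\le1$ let $Z_\varepsilon\subset\Gamma_1$ be the set where some component of $s$ has modulus in $(0,\varepsilon)$. These sets decrease to the empty set as $\varepsilon\downarrow0$, so their measures $|Z_\varepsilon|$ tend to zero.

Consider one component at a point where $r_n\ne0$. There $s\ne0$, and exactly one of $s$ and $s+e_n$ is positive. Hence $0<|s|\le|e_n|$ and $|r_n|=\gamma|s|$. Distinguishing $|s|<\varepsilon$ from $|s|\ge\varepsilon$, we get

$$|r_n|\le\gamma\big(\mathbf 1_{Z_\varepsilon}|e_n|+|e_n|^2/\varepsilon\big).$$

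Hölder's inequality, (3) and (13) now give, with $C_*$ independent of $\varepsilon$,

$$E_{n+1}\le C_*\big(|Z_\varepsilon|^{1/4}+\rho_n/\varepsilon\big)\rho_n\qquad\text{whenever }\rho_n\le\delta_0. \tag{14}$$

Choose first $\varepsilon$ and then $\delta\in(0,\delta_0]$ so that $C_*(|Z_\varepsilon|^{1/4}+\delta/\varepsilon)\le\frac12$. If $\rho_0\le\delta$, then by induction all iterates exist and $\rho_{n+1}\le E_{n+1}\le\rho_n/2$. Thus $E_n\to0$. Since (14) holds for every $\varepsilon$, we have for $n\ge1$

$$E_{n+1}\le\omega_nE_n,\qquad\omega_n:=C_*\inf_{0<\varepsilon\le1}\big(|Z_\varepsilon|^{1/4}+\rho_n/\varepsilon\big)\to0 .\qquad\square$$

## 5 Example

Let $\mathcal N_0$ be the norm of $c$ on $\mathbf V\times\mathbf V\times\mathbf V$. This is the constant introduced in [3, Theorem 4]. It cannot replace $\mathcal N$ in Theorem 2, even for global minimizers.

**Proposition 3** *There are data, with $\Omega$ a disc and $\Gamma_1=\Gamma$, and a solution $(y,u)$ of $(\mathcal P_\gamma)$ with adjoint state $\lambda$, such that $\nu>\mathcal M(y)$ and $2\mathcal N_0\|\lambda\|_{\mathbf V}<1$, but every neighborhood of $(y,u,\lambda)$ in $\mathbf H\times\mathcal U\times\mathbf V$ contains another fixed point of the algorithm.*

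**Proof.** Let $\Omega=\{|x|<R\}$ with $R\le\frac12$, and write $\xi=x/R$. Take

$$\nu=1,\qquad f=0,\qquad g=0,\qquad\alpha=R,\qquad z_d=L(1-|\xi|^2)(\xi_2,-\xi_1)\in\mathbf V .$$

The bound $b$ is chosen last, and constants $C$ do not depend on $R$. Let $\mathcal S\subset\mathbf H$ be the solution set of (1), and let $J(y)=\frac12\|y-z_d\|_{\mathbf H}^2+\frac\alpha2\|y\|_{\Gamma_1}^2$ be the cost without penalty. Both are invariant under the rotations $y^\theta(x)=Q_\theta y(Q_\theta^{-1}x)$. The set $\mathcal S$ is weakly closed, because $\mathbf H$ embeds compactly in $\mathbf L^4(\Omega)$. Hence $J$ has a minimizer $y$ on $\mathcal S$.

We first arrange that $y$ is not rotation invariant. The field $\hat y=(1/R,\exp\xi_1)$ is divergence free and satisfies $\Delta\hat y=(\hat y\cdot\nabla)\hat y$, so it lies in $\mathcal S$. We have $\|\hat y\|_{\mathbf H}^2+\alpha\|\hat y\|_{\Gamma_1}^2\le C$ and

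$$(\hat y,z_d)_{\mathbf H}=(\hat y-\Delta\hat y,z_d)=(1-R^2)L\int_{|\xi|<1}\xi_1\exp(\xi_1)(1-|\xi|^2)\,d\xi .$$

The integral is positive. We can therefore fix $L$, independently of $R$, such that $J(\hat y)\le J(0)-1$.

A rotation invariant $\tilde y\in\mathcal S$ has no radial component, since its flux through each circle about the origin vanishes. So $(\tilde y\cdot\nabla)\tilde y$ is radial and pointwise orthogonal to $z_d$. Now (1) with $v=z_d$ gives $(\nabla\tilde y,\nabla z_d)=0$, whence

$$J(\tilde y)-J(0)\ge\tfrac12\|\tilde y\|^2-(\tilde y,z_d)\ge-\tfrac12\|z_d\|^2\ge-CR^2 .$$

For small $R$ the minimizer $y$ is therefore not invariant.

Next we check the two conditions. From $J(y)\le J(0)$ we get $\|y-z_d\|_{\mathbf H}\le\|z_d\|_{\mathbf H}\le C$. By scaling, $\|v\|_{\mathbf L^4}^2\le CR\|v\|_{\mathbf V}^2$ and $\|v\|_{\mathbf H}\le C\|v\|_{\mathbf V}$ for $v\in\mathbf V$. Thus $\mathcal N_0\le CR$ and $\mathcal M(y)\le CR$. For small $R$, the multiplier rule of Section 3.3, applied to $J$, gives $\lambda\in\mathbf V$ satisfying (6) with $q=D(y,\lambda)$ and $h=\alpha u$, where $u=y|_\Gamma$. Taking $w=\lambda$ yields $(1-\mathcal M(y))\|\lambda\|_{\mathbf V}\le C$. Both conditions hold once $R$ is small enough, and we fix such an $R$.

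As $\theta\to0$, the rotated triples $(y^\theta,u^\theta,\lambda^\theta)$ tend to $(y,u,\lambda)$. Since $y$ is not invariant, there are $\theta_j\to0$ with $y^{\theta_j}\ne y$ and $\sum_j\|u^{\theta_j}-u\|_{\mathcal U}<\infty$. Define componentwise

$$b=u+\sum_j|u^{\theta_j}-u| .$$

The series converges in $\mathbf H^{1/2}(\Gamma)$, because taking moduli does not increase the Slobodeckii norm. The penalty vanishes at $u$ and at every $u^{\theta_j}$. So $(y,u)$ and all $(y^{\theta_j},u^{\theta_j})$ solve $(\mathcal P_\gamma)$, and with their adjoint states they solve the optimality system with $\mu=0$. Finally, comparing (8), (9) with (1), (7) shows that every solution of the optimality system is a fixed point of the algorithm. □
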